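\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Err}{Err}

\title{Lagrangian-based methods in multi-block convex optimization:\\ a necessary and sufficient condition for $O(1/k^2)$ non-ergodic convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-block separable convex problems with a linear equality constraint, in which some blocks are strongly convex and some are gradient Lipschitz continuous. For every constraint matrix and every such assignment, we show that the best dimension-free rate of a method treating one block at a time is at least linear, or $\Theta(1/k^2)$, or $\Theta(1/k)$. A linear-algebraic test decides which case occurs. One prediction-correction framework with matrix-valued penalties attains the three rates in the non-ergodic sense, for both the objective residual and the constraint violation. The lower bounds hold for all randomized methods that minimize a block function plus an arbitrary convex function. In particular, the rate $O(1/k^2)$ holds without any rank assumption whenever each block, with at most one exception, is strongly convex or gradient Lipschitz continuous.
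\end{abstract}

\section{Introduction}
Many models in statistics, imaging and network optimization consist of convex costs on separate groups of variables, tied together by linear equations. They take the form
\begin{equation}\label{P}\tag{P}
\min\Big\{f(x)=\sum_{i=1}^m f_i(x_i):~(Ax:=)\sum_{i=1}^m A_ix_i=b\Big\},
\end{equation}
where $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is closed, proper and convex, $A_i\in\R^{l\times n_i}$, $b\in\R^l$ and $n=\sum_i n_i$. We are given two index sets $\cS,\cL\subseteq\{1,\dots,m\}$, possibly empty or overlapping. The function $f_i$ is strongly convex for $i\in\cS$ and gradient Lipschitz continuous (smooth, for short) for $i\in\cL$.

The augmented Lagrangian method \cite{Hes} handles all blocks of \eqref{P} in one subproblem. It can be accelerated under convexity alone; see \cite{HHXF} for recent $o(1/k^2)$ rates. The alternating direction method of multipliers (ADMM) \cite{GM} and its multi-block variants \cite{HTY} solve subproblems that involve a single $f_i$. This paper asks when methods of the second kind can be accelerated from $O(1/k)$ to $O(1/k^2)$.

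In the ergodic sense, He and Yuan \cite{HY} proved the rate $O(1/k)$ for ADMM. Chambolle and Pock \cite{CP} obtained $O(1/k^2)$ rates when the primal or the dual problem is strongly convex. Xu \cite{Xu} and Xu and Zhang \cite{XZ} obtained such rates for two-block and multi-block methods under strong convexity. Valkonen and Pock \cite{VP} and Valkonen \cite{Val} used different step lengths on different subspaces. Under partial strong convexity they derived mixed rates of the form $O(1/k^2)+O(1/k)$.

Non-ergodic rates are usually obtained with the momentum of Nesterov \cite{Nes}. Li and Lin \cite{LL} reached $O(1/k)$ for two convex blocks. The rate $O(1/k^2)$ is known for two blocks of which one is strongly convex \cite{TZ,ST,HHF,LZS}, and for many blocks that are all strongly convex \cite{Luo}. Our starting point is the work of Zhang, Xia and Li \cite{ZXL}. Their prediction-correction frameworks give non-ergodic $O(1/k^2)$ rates for one block and for two blocks with $f_2$ strongly convex. For $m$ blocks they give this rate for the Lagrangian gap when $f_m$ is smooth, under a step-size condition that forces $A_m$ to have full row rank. Recently, Condat, Sadiev and Richt\'arik \cite{CSR} proved $O(1/k^2)$ rates for a fully split method in three settings where the dual problem is strongly convex. Linear rates under combined strong convexity, smoothness and rank conditions appear in \cite{LMZ,OPJ,SCR}.

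The known lower bounds concern particular constraints. Woodworth and Srebro \cite{WS} treated sums of functions of a common variable with proximal oracles; see also \cite{AS,LL}. Ouyang and Xu \cite{OX} constructed hard matrices, depending on $k$, for methods that access $A$ only through products. These results do not decide whether acceleration is possible for a given $A$, $\cS$ and $\cL$.

\medskip\noindent{\bf Contributions.}
We prove that a dimension-free $O(1/k^2)$ rate is attainable if and only if
\begin{equation}\label{C}\tag{C}
Ad=0\ \text{ and }\ d_j=0~~\forall j\in\cS
\quad\Longrightarrow\quad
A_id_i\in\sum_{j\in\cL}\range(A_j)~~\forall i.
\end{equation}
Under \eqref{C}, a single-loop method with one subproblem per block and iteration has non-ergodic $O(1/k^2)$ objective residual and constraint violation (Theorem~\ref{upper}). Condition \eqref{C} covers all the $O(1/k^2)$ settings of \cite{ZXL}. It also covers arbitrary mixtures of smooth and strongly convex blocks, together with one general block, for every matrix $A$. Neither the primal nor the dual problem has to be strongly convex. If \eqref{C} fails, no randomized block method is faster than $1/k$. We also determine exactly when $1/k^2$ can be improved, and in that case the rate is at least linear (Theorem~\ref{main}).

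The momentum step and the treatment of strong convexity are taken from \cite{ZXL}. Subspace-dependent steps go back to \cite{VP}. The lower bounds use the odd--even chains of \cite{AS,WS}, with random directions and tolerances as in \cite{WS}. What we believe to be new is the criterion \eqref{C}, the three-scale penalty that accelerates the primal and the dual variables together, and the embedding of a hard chain into an arbitrary given constraint.

\medskip\noindent{\bf Outline.}
Section~\ref{S2} defines three types of problems and states the main theorem. Section~\ref{S3} develops the prediction-correction framework and its rates. Section~\ref{S4} proves the lower bounds. Section~\ref{S5} gives applications.

\medskip\noindent{\bf Notation.}
For an index set $\mathcal J$, the vector $x_{\mathcal J}\in\R^n$ and the matrix $A_{\mathcal J}\in\R^{l\times n}$ are obtained from $x$ and $A$ by setting the blocks outside $\mathcal J$ to zero. The orthogonal projector onto a subspace $W$ is $\Pi_W$, and $A^\dagger$ is the pseudoinverse of $A$. For symmetric $D$ we write $\|x\|_D^2=x^TDx$. Linear maps carry the spectral norm, and matrix-valued variables carry the Frobenius norm.

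\begin{definition}
A convex function $h$ is $\sigma$-strongly convex if $h-\frac\sigma2\|\cdot\|^2$ is convex. It is $L$-smooth if it is differentiable everywhere and $\nabla h$ is $L$-Lipschitz. In the latter case, as is well known,
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla h(y)-\nabla h(x)\|^2\le h(y)-h(x)-\nabla h(x)^T(y-x)\le\frac L2\|y-x\|^2,\quad\forall x,y.
\end{equation}
\end{definition}

\section{Preparations}\label{S2}
Throughout, $0<\sigma\le L$, the function $f_i$ is $\sigma$-strongly convex for $i\in\cS$ and $L$-smooth for $i\in\cL$, and the constraint is scaled so that $\|A\|\le1$. We call $(A,\cS,\cL)$, with its block partition, a \emph{configuration}. We assume that the Lagrangian $f(x)-\lambda^T(Ax-b)$ has a saddle point $(x^*,\lambda^*)$, that is,
\[
Ax^*=b,\qquad A^T\lambda^*\in\partial f(x^*).
\]
We write $f^*=f(x^*)$ and denote the Lagrangian gap by
\[
\Delta(x)=f(x)-f^*-(\lambda^*)^T(Ax-b)\ge0.
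\]

\subsection{Flat directions}
Let $R=\range(A_\cL)$. The spaces of \emph{primal} and \emph{dual flat directions} are
\[
U=\{d\in\ker A:~d_\cS=0\},\qquad V=\{e\in\range(A^T):~e_\cL=0\}=A^TR^\perp .
\]
Strong convexity gives no information along $U$, and smoothness gives none along $V$. These two subspaces of $\R^n$ are always orthogonal.

A \emph{product subspace} has the form $W_1\times\dots\times W_m$ with subspaces $W_i\subseteq\R^{n_i}$. The smallest product subspace containing a subspace $W$ is $\widehat W=\prod_i\{x_i:x\in W\}$. For $e=A^Tw$ we have $e_i^Td_i=w^TA_id_i$. Hence
\begin{equation}\label{equiv}
\eqref{C}\iff w^TA_id_i=0~~\forall d\in U,~w\in R^\perp,~i\iff\widehat U\perp\widehat V.
\end{equation}

\begin{definition}\label{types}
A configuration is of type {\rm I} if $\widehat U=U$ and $\widehat V=V$. It is of type {\rm II} if $\widehat U\perp\widehat V$ and it is not of type {\rm I}. It is of type {\rm III} if $\widehat U$ and $\widehat V$ are not orthogonal.
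\end{definition}

Since $U\perp V$, every configuration has exactly one type, and \eqref{C} means type I or II.

\subsection{Block methods and the main theorem}
To define dimension-free rates for a fixed configuration, we let the variables have any number $N$ of columns:
\begin{equation}\label{PN}\tag{P$_N$}
\min\Big\{f(X)=\sum_{i=1}^mf_i(X_i):~AX=b\Big\},\qquad X_i\in\R^{n_i\times N},~b\in\R^{l\times N}.
\end{equation}
This is \eqref{P} with the matrix $A\otimes I_N$. The singular values of $A$ and of its blocks do not change with $N$, apart from their multiplicities. Let $\mathcal F$ be the class of all instances of \eqref{PN}, $N\ge1$, that satisfy our assumptions and have a saddle point with $\|X^*\|\le1$ and $\|\lambda^*\|\le1$.

A \emph{block method} is a measurable, possibly randomized, procedure that knows $A,\cS,\cL,\sigma,L,N,b$. It may perform any computation, but it learns about $f$ only through the following calls.

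\begin{framed}
\noindent{\bf[Block oracle.]} The method chooses an index $i$ and a closed proper convex function $q$. It receives a minimizer $X_i$ of $f_i+q$, the value $f_i(X_i)$, and some $g\in\partial f_i(X_i)$ with $-g\in\partial q(X_i)$. If no such answer exists, it is told so.
\end{framed}

This covers gradient steps, proximal steps in any metric, and the subproblems of ADMM type methods, including those of \cite[Section 5]{ZXL}. When $q$ is a strongly convex quadratic, the answer exists and is unique. When several answers are valid, the oracle selects one by a rule that may depend on the instance and on the earlier calls. For an output $Z$ put
\[
\err(Z)=|f(Z)-f^*|+\|AZ-b\|,\qquad \Err(k)=\inf\,\sup\,\mathbb E\,\err(Z).
\]
The infimum is over block methods making at most $k$ calls. The supremum is over $\mathcal F$ and over the selection rules.

\begin{theorem}\label{main}
For every configuration and all $0<\sigma\le L$ there are $C_1,C_2>0$ and $\theta\in(0,1)$ such that the following hold for all $k\ge m$.

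\noindent{\rm(i)} In type {\rm I}, $\Err(k)\le C_2\theta^k$.

\noindent{\rm(ii)} In type {\rm II}, $C_1/k^2\le\Err(k)\le C_2/k^2$.

\noindent{\rm(iii)} In type {\rm III}, $C_1/k\le\Err(k)\le C_2/k$.

\noindent The upper bounds are attained, in the non-ergodic sense, by the deterministic method of Section~\ref{S3}.
\end{theorem}

The proof is completed at the end of Section~\ref{S4}.

\section{Prediction-correction framework with matrix-valued penalties}\label{S3}
Take weights $a_k>0$ and put
\[
t_{-1}=0,\qquad t_k=a_0+\dots+a_k,\qquad\tau_k=a_k/t_k.
\]
Take also a penalty matrix $B_k\succ0$ and a block-diagonal matrix $D_k\succ0$. We start from any $x^0=\bar x^0$ and $\lambda^0$.

\begin{framed}
\noindent{\bf[Prediction step.]} Set $\hat x^k=(1-\tau_k)x^k+\tau_k\bar x^k$ and $\hat\lambda^k=\lambda^k-B_k(A\bar x^k-b)$. Compute
\begin{equation}\label{PS}\tag{PS}
x^{k+1}=\arg\min_x\Big\{f(x)-(\hat\lambda^k)^TAx+\frac1{2\tau_k}\|x-\hat x^k\|_{D_k}^2+\frac{\sigma(1-\tau_k)}{2\tau_k}\|(x-x^k)_\cS\|^2\Big\}.
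\end{equation}
\noindent{\bf[Correction step.]} Set
\begin{equation}\label{CS}\tag{CS}
\bar x^{k+1}=\frac{x^{k+1}-(1-\tau_k)x^k}{\tau_k},\qquad\lambda^{k+1}=\lambda^k-B_k(A\bar x^{k+1}-b).
\end{equation}
\end{framed}

The scheme is modelled on \cite[Section 4.2]{ZXL}, where the penalty is a scalar. The step \eqref{PS} splits into $m$ independent strongly convex subproblems, each of which is one oracle call.

Let $f^0(x)=f(x)-\frac\sigma2\|x_\cS\|^2$. This function is convex and separable, and its blocks in $\cL$ are $L$-smooth. Put $g^*=A^T\lambda^*-\sigma x^*_\cS\in\partial f^0(x^*)$, and
\[
\xi^k=\bar x^k-x^*,\qquad\eta^k=\lambda^k-\lambda^*,\qquad v^k=(\xi^k,\eta^k),
\]
\[
G_k=D_k-A^TB_kA,\qquad H_k=a_k\begin{pmatrix}G_k&0\\0&B_k^{-1}\end{pmatrix}.
\]
The definitions give
\[
\frac{x^{k+1}-\hat x^k}{\tau_k}=\xi^{k+1}-\xi^k,\qquad x^{k+1}+\frac{1-\tau_k}{\tau_k}(x^{k+1}-x^k)=\bar x^{k+1},
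\]
and $\hat\lambda^k=\lambda^{k+1}+B_kA(\xi^{k+1}-\xi^k)$. So the optimality condition of \eqref{PS} says that some $g^k\in\partial f^0(x^{k+1})$ satisfies
\begin{equation}\label{opt}
g^k-g^*+\sigma\xi^{k+1}_\cS=A^T\eta^{k+1}-G_k(\xi^{k+1}-\xi^k).
\end{equation}
Define
\[
\varTheta_k=\sigma\|\xi_\cS^{k+1}\|^2+\frac1L\|(g^k-g^*)_\cL\|^2+\|A\xi^{k+1}\|_{B_k}^2+\|\xi^{k+1}-\xi^k\|_{G_k}^2 .
\]
Terms multiplied by $t_{-1}$ are read as zero.

\begin{lemma}\label{basic}
For all $k\ge0$,
\[
2t_k\Delta(x^{k+1})+\|v^{k+1}\|_{H_k}^2+a_k\varTheta_k\le2t_{k-1}\Delta(x^k)+\|v^k\|_{H_k}^2 .
\]
\end{lemma}
\begin{proof}
Let $\Delta^0(x)=f^0(x)-f^0(x^*)-(g^*)^T(x-x^*)$. Then $\Delta(x)=\Delta^0(x)+\frac\sigma2\|(x-x^*)_\cS\|^2$. By \eqref{CS},
\begin{equation}\label{avg}
t_k(x^{k+1}-x^*)=t_{k-1}(x^k-x^*)+a_k\xi^{k+1},
\end{equation}
that is, $a_k\xi^{k+1}=a_k(x^{k+1}-x^*)+t_{k-1}(x^{k+1}-x^k)$. We have $g^k-g^*\in\partial\Delta^0(x^{k+1})$. Use the subgradient inequality at $x^k$ and at $x^*$, strengthened at $x^*$ by \eqref{smooth} on the blocks in $\cL$. This gives
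\[
a_k(g^k-g^*)^T\xi^{k+1}\ge t_k\Delta^0(x^{k+1})-t_{k-1}\Delta^0(x^k)+\frac{a_k}{2L}\|(g^k-g^*)_\cL\|^2 .
\]
By \eqref{avg} and the convexity of the squared norm,
\[
a_k\|\xi_\cS^{k+1}\|^2\ge t_k\|(x^{k+1}-x^*)_\cS\|^2-t_{k-1}\|(x^k-x^*)_\cS\|^2 .
\]
Hence the inner product of the left side of \eqref{opt} with $2a_k\xi^{k+1}$ is at least
\[
2t_k\Delta(x^{k+1})-2t_{k-1}\Delta(x^k)+a_k\Big(\sigma\|\xi_\cS^{k+1}\|^2+\frac1L\|(g^k-g^*)_\cL\|^2\Big).
\]
Since $A\xi^{k+1}=B_k^{-1}(\eta^k-\eta^{k+1})$, the inner product of the right side of \eqref{opt} with $2a_k\xi^{k+1}$ equals
\[
\|v^k\|_{H_k}^2-\|v^{k+1}\|_{H_k}^2-a_k\big(\|A\xi^{k+1}\|_{B_k}^2+\|\xi^{k+1}-\xi^k\|_{G_k}^2\big).
\]
Comparing the two expressions proves the lemma.
\end{proof}

The inequality of Lemma~\ref{basic} telescopes under the following condition.

\begin{framed}
\noindent{\bf[Convergence condition.]} For all $k\ge0$,
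\begin{equation}\label{CC}\tag{CC}
G_k\succeq0\qquad\text{and}\qquad\|v^{k+1}\|_{H_{k+1}-H_k}^2\le a_k\varTheta_k .
\end{equation}
\end{framed}

\subsection{Choosing the matrices}
We will use growing primal steps along $U$ and shrinking primal steps along $V$. A block-diagonal $D_k$ can do both when $U$ and $V$ lie in orthogonal product subspaces.

\begin{definition}
A pair $(P,Q)$ of product subspaces of $\R^n$ is admissible if
\[
U\subseteq P,\quad V\subseteq Q,\quad P\perp Q,\quad P_i=\{0\}~~(i\in\cS),\quad Q_i=\{0\}~~(i\in\cL).
\]
\end{definition}

By \eqref{equiv}, the pair $(\widehat U,\widehat V)$ is admissible whenever \eqref{C} holds.

\begin{lemma}\label{algebra}
If $(P,Q)$ is admissible, then $AP\subseteq AQ^\perp=R$. Moreover, for sufficiently large $\kappa\ge1$ and all $\xi\in\R^n$, $\eta\in\R^l$,
\begin{align}
\|\Pi_R\eta\|^2&\le\kappa\|A_\cL^T\eta\|^2&&\text{for every configuration},\label{K1}\\
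\|\Pi_{P^\perp}\xi\|^2&\le\kappa\big(\|\xi_\cS\|^2+\|\Pi_{(AP)^\perp}A\xi\|^2\big)&&\text{if $(P,Q)$ is admissible},\label{K2}\\
\|\Pi_V\xi\|^2&\le\kappa\|\Pi_{R^\perp}A\xi\|^2&&\text{for every configuration}.\label{K3}
\end{align}
\end{lemma}
\begin{proof}
The space $Q^\perp$ contains every vector supported on $\cL$, so $R\subseteq AQ^\perp$. Since $V=A^TR^\perp$, we have $\xi\perp V$ if and only if $A\xi\in R$. As $Q^\perp\subseteq V^\perp$, it follows that $AQ^\perp\subseteq R$. Also $P\subseteq Q^\perp$.

Each of the three inequalities compares two positive semidefinite quadratic forms. It is therefore enough to check that the left side vanishes whenever the right side does. For \eqref{K1} this is the identity $\ker A_\cL^T=R^\perp$. For \eqref{K3} it was just shown. For \eqref{K2}, suppose that $\xi_\cS=0$ and $A\xi=Ap$ with $p\in P$. Since $p_\cS=0$, we get $\xi-p\in U\subseteq P$, so $\xi\in P$.
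\end{proof}

Fix $\beta>0$ and set
\begin{equation}\label{DB}
\begin{aligned}
D_k&=\beta\big[a_k^{-1}I_n+(1-a_k^{-1})\Pi_{P^\perp}+(a_k-1)\Pi_Q\big],\\
B_k&=\beta\big[a_k^{-1}I_l+(1-a_k^{-1})\Pi_{(AP)^\perp}+(a_k-1)\Pi_{R^\perp}\big].
\end{aligned}
\end{equation}
Both matrices have the three scales $\beta/a_k$, $\beta$ and $\beta a_k$. For $D_k$ they act on $P$, $(P+Q)^\perp$ and $Q$. For $B_k$ they act on $AP$, $R\cap(AP)^\perp$ and $R^\perp$. The matrix $D_k$ is block diagonal because $P$ and $Q$ are product subspaces. With
\[
\chi=\kappa\Big(2+\frac\beta\sigma+\frac{L+\sigma}\beta\Big),\qquad\delta=\frac1{3\chi},
\]
we consider three settings, each with a target rate $\varepsilon_k$:
\begin{align}
&\text{type I, }(P,Q)=(U,V):&&a_k=(1+\delta)^k,&&\varepsilon_k=(1+\delta)^{-k};\label{A1}\tag{S1}\\
&(P,Q)\text{ admissible}:&&a_k=1+\delta k,&&\varepsilon_k=1/k^2;\label{A2}\tag{S2}\\
&\text{any type, }P=Q=\{0\}:&&a_k=1,&&\varepsilon_k=1/k.\label{A3}\tag{S3}
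\end{align}
The constant $\kappa$ must satisfy \eqref{K1}--\eqref{K3} in \eqref{A1}, \eqref{K1}--\eqref{K2} in \eqref{A2}, and \eqref{K1} in \eqref{A3}.

\begin{lemma}\label{verify}
Condition \eqref{CC} holds in each of the settings \eqref{A1}--\eqref{A3}.
\end{lemma}
\begin{proof}
In \eqref{A3} we have $G_k=\beta(I_n-A^TA)\succeq0$, and $H_k$ is constant. So consider \eqref{A1} and \eqref{A2}.

Since $\|A\|\le1$, we have $\dist(A\xi,AW)\le\dist(\xi,W)$ for every subspace $W$. Taking $W=\{0\}$, $P$ and $Q^\perp$ gives
\[
A^TA\preceq I_n,\qquad A^T\Pi_{(AP)^\perp}A\preceq\Pi_{P^\perp},\qquad A^T\Pi_{R^\perp}A\preceq\Pi_Q .
\]
The coefficients in \eqref{DB} are nonnegative, so $0\preceq G_k\preceq D_k$.

Write $\xi=\xi^{k+1}$, $\eta=\eta^{k+1}$, $\zeta=\xi^{k+1}-\xi^k$, and
\[
\Phi_1=\beta\|\Pi_{P^\perp}\xi\|^2+\beta^{-1}\|\Pi_R\eta\|^2,\qquad
\Phi_2=\beta\|\Pi_Q\xi\|^2+\beta^{-1}\|\Pi_{AP}\eta\|^2\le\Phi_1 .
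\]
The matrices $a_kB_k$ are nondecreasing in $k$, and
\begin{align*}
a_kD_k&=\beta\big[I_n+(a_k-1)\Pi_{P^\perp}+(a_k^2-a_k)\Pi_Q\big],\\
a_kB_k^{-1}&=\beta^{-1}\big[I_l+(a_k-1)\Pi_R+(a_k^2-a_k)\Pi_{AP}\big].
\end{align*}
Therefore
\begin{equation}\label{growth}
\|v^{k+1}\|^2_{H_{k+1}-H_k}\le(a_{k+1}-a_k)(\Phi_1-\Phi_2)+(a_{k+1}^2-a_k^2)\Phi_2 .
\end{equation}

We claim that $\Phi_1\le\chi\varTheta_k$. From \eqref{K2} and $B_k\succeq\beta\Pi_{(AP)^\perp}$ we obtain
\begin{equation}\label{primalpart}
\beta\|\Pi_{P^\perp}\xi\|^2\le\kappa\big(\beta\|\xi_\cS\|^2+\|A\xi\|_{B_k}^2\big)\le\kappa(1+\beta/\sigma)\varTheta_k .
\end{equation}
For $i\in\cL$ we have $Q_i=\{0\}$, so the $i$th block of $D_k$ is at most $\beta I_{n_i}$. The eigenvalues of $D_k^{-1/2}G_kD_k^{-1/2}$ lie in $[0,1]$, so $G_kD_k^{-1}G_k\preceq G_k$. Hence
\[
\|(G_k\zeta)_\cL\|^2\le\beta\|G_k\zeta\|_{D_k^{-1}}^2\le\beta\|\zeta\|_{G_k}^2 .
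\]
The blocks of \eqref{opt} in $\cL$ read $A_\cL^T\eta=(g^k-g^*)_\cL+\sigma\xi_{\cS\cap\cL}+(G_k\zeta)_\cL$. The Cauchy--Schwarz inequality now gives $\|A_\cL^T\eta\|^2\le(L+\sigma+\beta)\varTheta_k$. Together with \eqref{K1} and \eqref{primalpart}, this proves the claim.

In \eqref{A2}, the right side of \eqref{growth} is at most
\[
(a_{k+1}^2-a_k^2)\Phi_1=\delta(2a_k+\delta)\Phi_1\le3\delta\chi a_k\varTheta_k=a_k\varTheta_k .
\]
In \eqref{A1}, we have $AP=\{0\}$ and $Q=V$. Then \eqref{K3} and $B_k\succeq\beta a_k\Pi_{R^\perp}$ give $\Phi_2\le\kappa\varTheta_k/a_k$. Since $\kappa\le\chi/2$, the right side of \eqref{growth} is at most
\[
\delta a_k\Phi_1+3\delta a_k^2\Phi_2\le\delta(\chi+3\kappa)a_k\varTheta_k\le a_k\varTheta_k .\qedhere
\]
\end{proof}

\subsection{Correcting the smooth blocks}
The penalty is weak on $R$, so the component of $Ax^k-b$ in $R$ may decay slowly. The smooth blocks can absorb this component at a cost that is quadratic in its size. We therefore report
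\begin{equation}\label{out}
z^k=x^k-A_\cL^\dagger(Ax^k-b).
\end{equation}
This point depends only on the last iterate. For $i\notin\cL$ we have $z_i^k=x_i^k$, so sparsity, low rank or constraints enforced by the last subproblem of a nonsmooth block are kept.

\begin{theorem}\label{upper}
Run \eqref{PS}--\eqref{CS} with \eqref{DB} in one of the settings \eqref{A1}--\eqref{A3}, and let $\cE=\beta\|x^0-x^*\|^2+\beta^{-1}\|\lambda^0-\lambda^*\|^2$. Then, for all $k\ge1$,
\begin{gather*}
\Delta(x^k)\le3\chi\cE\,\varepsilon_k,\qquad\|Az^k-b\|\le12\chi\sqrt{\cE/\beta}\;\varepsilon_k,\\
|f(z^k)-f^*|\le\chi\big(42\,\cE+12\|\lambda^*\|\sqrt{\cE/\beta}\big)\varepsilon_k .
\end{gather*}
In particular, under \eqref{C}, the setting \eqref{A2} with $(P,Q)=(\widehat U,\widehat V)$ makes all three quantities $O(1/k^2)$.
\end{theorem}
\begin{proof}
Since $a_0=1$, we have $\|v^0\|_{H_0}^2\le\cE$. Lemmas~\ref{basic} and~\ref{verify} give
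\begin{equation}\label{energy}
2t_{k-1}\Delta(x^k)+\|v^k\|_{H_k}^2\le\cE,\qquad k\ge0 .
\end{equation}
Let $\Pi_0,\Pi_1,\Pi_2$ be the projectors onto $R^\perp$, $R\cap(AP)^\perp$ and $AP$. Then $a_jB_j^{-1}=\beta^{-1}\sum_{p=0}^2a_j^p\Pi_p$. Fix $p$ and put $\alpha_j=a_j^p$, a nondecreasing sequence with $\alpha_0=1$. By \eqref{energy}, $\|\Pi_p\eta^j\|\le\sqrt{\beta\cE/\alpha_j}$. Summing \eqref{avg} and using \eqref{CS}, we get
\begin{align*}
\beta t_k\Pi_p(Ax^{k+1}-b)&=\sum_{j=0}^k\alpha_j\Pi_p(\eta^j-\eta^{j+1})\\
&=\Pi_p\eta^0+\sum_{j=1}^k(\alpha_j-\alpha_{j-1})\Pi_p\eta^j-\alpha_k\Pi_p\eta^{k+1}.
\end{align*}
Since $(\alpha_j-\alpha_{j-1})/\sqrt{\alpha_j}\le2(\sqrt{\alpha_j}-\sqrt{\alpha_{j-1}})$, this vector has norm at most $(3\sqrt{\alpha_k}-1)\sqrt{\beta\cE}$. Put $\omega_k=a_k+a_k^2$ in \eqref{A2}. Put $\omega_k=a_k$ in \eqref{A1} and \eqref{A3}, where $\Pi_2=0$. Then
\begin{equation}\label{res}
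\|\Pi_{R^\perp}(Ax^{k+1}-b)\|\le\frac{2\sqrt{\cE/\beta}}{t_k},\qquad
\|\Pi_R(Ax^{k+1}-b)\|^2\le\frac{9\,\cE\omega_k}{\beta t_k^2}.
\end{equation}
We have $A A_\cL^\dagger=\Pi_R$ and $A_\cL^\dagger=A_\cL^\dagger\Pi_R$, and \eqref{K1} gives $\|A_\cL^\dagger\|^2\le\kappa$. Hence
\begin{equation}\label{shift}
Az^{k+1}-b=\Pi_{R^\perp}(Ax^{k+1}-b),\qquad\|z^{k+1}-x^{k+1}\|^2\le\kappa\|\Pi_R(Ax^{k+1}-b)\|^2 .
\end{equation}

The gap $\Delta$ is the sum of the nonnegative functions $\Delta_i(x_i)=f_i(x_i)-f_i(x_i^*)-(\lambda^*)^TA_i(x_i-x_i^*)$. For $i\in\cL$, \eqref{smooth} gives $\|\nabla\Delta_i\|^2\le2L\Delta_i$, and so
\[
\Delta_i(x_i+h)\le\Delta_i(x_i)+\frac1{2L}\|\nabla\Delta_i(x_i)\|^2+L\|h\|^2\le2\Delta_i(x_i)+L\|h\|^2 .
\]
Only the blocks in $\cL$ are changed by \eqref{out}. Using \eqref{energy}--\eqref{shift} and $\kappa L/\beta\le\chi$, we find
\begin{equation}\label{gapz}
\Delta(z^{k+1})\le2\Delta(x^{k+1})+L\|z^{k+1}-x^{k+1}\|^2\le\cE\Big(\frac1{t_k}+\frac{9\chi\omega_k}{t_k^2}\Big).
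\end{equation}

Finally, in all three settings,
\[
1/t_k\le6\chi\varepsilon_{k+1},\qquad\omega_k/t_k^2\le4\varepsilon_{k+1}.
\]
In \eqref{A1} this follows from $t_k\ge a_k$. In \eqref{A2} it follows from $t_k=(k+1)(1+a_k)/2\ge\delta(k+1)^2/2$. In \eqref{A3} it follows from $t_k=k+1$. Insert these bounds in \eqref{energy}--\eqref{gapz}, and use $|f(z)-f^*|\le\Delta(z)+\|\lambda^*\|\,\|Az-b\|$.
\end{proof}

\begin{rem}\rm
The method needs $\sigma$, $L$, a valid $\kappa$, the projectors in \eqref{DB} and $A_\cL^\dagger$. The last three depend only on the configuration and are computed once. Fully split methods such as \cite{CSR} avoid this linear algebra. The choice $\beta=\sqrt{\sigma L}$ gives $\chi\le5\kappa\sqrt{L/\sigma}$. Because our constants depend on $\kappa$, there is no conflict with the lower bounds of \cite{OX}, where $A$ changes with $k$.
\end{rem}

\section{Lower bounds for block methods}\label{S4}
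Fix the number of calls $k$ and put
\[
J=2(k+m)+1,\qquad\gamma=\frac1{4J^{3/2}},\qquad N=J+128J^5,\qquad b=0 .
\]
For an orthonormal family $u=(u_1,\dots,u_J)$ in $\R^N$, define
\[
\ell_1(s)=u_1^Ts-J^{-1/2},\qquad\ell_j(s)=(u_j-u_{j-1})^Ts\quad(2\le j\le J),
\]
and the compact convex sets
\begin{align*}
K^+&=\{s\in\R^N:~\|s\|\le1,~|\ell_j(s)|\le\gamma\text{ for all odd }j\},\\
K^-&=\{s\in\R^N:~\|s\|\le1,~|\ell_j(s)|\le\gamma\text{ for all even }j\}.
\end{align*}
Both contain the unit vector $s^*=J^{-1/2}\sum_ju_j$.

We attach these sets to the blocks by means of unit vectors $d\in\ker A$ and $w\in\R^l$, to be chosen later. Put
\[
e=A^Tw,\qquad c_i=e_i^Td_i,\qquad c=\frac12\sum_i|c_i| .
\]
Then $\|e\|\le1$, $c\le1/2$ and $\sum_ic_i=w^TAd=0$. Our choices will always have $c>0$. Let $K_i=K^+$ if $c_i\ge0$, and $K_i=K^-$ otherwise.

\begin{lemma}\label{chain}
Suppose that $c>0$ and that $s_i\in K_i$ and $|u_J^Ts_i|\le\gamma$ for all $i$. Then, for all $Z\in\R^{n\times N}$ and $\nu>0$,
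\begin{equation}\label{star}
\frac{\nu c}{2J}\le\|AZ\|+\sum_{i=1}^m\|Z_i^Te_i-\nu c_is_i\| .
\end{equation}
\end{lemma}
\begin{proof}
The positive $c_i$ sum to $c$, and the negative ones sum to $-c$. Hence $\sum_ic_is_i=c(s^+-s^-)$ for convex combinations $s^\pm\in K^\pm$, and $|u_J^Ts^+|\le\gamma$.

Let $y_j=u_j^Ts^+$ for odd $j$ and $y_j=u_j^Ts^-$ for even $j$. Then $|y_1-J^{-1/2}|\le\gamma$, and $|y_J|\le\gamma$ because $J$ is odd. For $j\ge2$, the constraint with index $j$ gives
\[
|y_j-y_{j-1}|\le\gamma+|u_{j-1}^T(s^+-s^-)| .
\]
Summing, we obtain $J^{-1/2}\le(J+1)\gamma+\sqrt J\,\|s^+-s^-\|$. Since $(J+1)\gamma\le J^{-1/2}/2$, this yields $\|s^+-s^-\|\ge1/(2J)$. Now \eqref{star} follows from $\sum_iZ_i^Te_i=(AZ)^Tw$ and the triangle inequality.
\end{proof}

Our hard functions have the form
\begin{equation}\label{hard}
f_i(X_i)=\min_{s\in K_i}F_i(X_i,s).
\end{equation}
Here $F_i$ is finite, jointly convex and independent of $u$, and
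\begin{equation}\label{coercive}
F_i(X_i,s)\ge\frac\sigma2\max\{\|X_i\|-1,0\}^2\qquad\text{for }\|s\|\le1 .
\end{equation}

\begin{lemma}\label{hidden}
For every block method with at most $k$ calls there are a family $u$ and a selection rule for the functions \eqref{hard} with the following property. With probability at least $1/2$, the output $Z$ admits points $s_i\in K_i$ such that
\[
f_i(Z_i)=F_i(Z_i,s_i),\qquad|u_J^Ts_i|\le\gamma,\qquad i=1,\dots,m .
\]
\end{lemma}
\begin{proof}
We may assume that exactly $k$ calls are made. Append $m$ further calls, one to each block $i$, with $q$ the indicator function of $\{Z_i\}$. Draw $u$ uniformly at random, independently of the random seed of the method.

We run the method against a simulated oracle. Suppose that call number $r$ is $(i,q)$. Let $j=2r-1$ if $c_i\ge0$, and $j=2r$ otherwise. Let $\widetilde K\supseteq K_i$ be obtained by dropping the constraints with index greater than $j$, and put $\widetilde f=\min_{s\in\widetilde K}F_i(\cdot,s)\le f_i$. The function $\widetilde f$ is finite and convex, and it grows quadratically by \eqref{coercive}. So $\widetilde f+q$ has a minimizer $X_i$. There are also $g\in\partial\widetilde f(X_i)$ with $-g\in\partial q(X_i)$, and $s^{(r)}\in\widetilde K$ with $\widetilde f(X_i)=F_i(X_i,s^{(r)})$. Choose $X_i$, $g$ and $s^{(r)}$ in turn with least norm, and return $(X_i,\widetilde f(X_i),g)$.

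By induction, call $r$ and its index $j$ are determined by the seed and $u_1,\dots,u_{2r-2}$. The answer and $s^{(r)}$ are determined by the seed and $u_1,\dots,u_j$. Conditionally on these data, each $u_h$ with $h>j$ is uniform on the unit sphere of a subspace of dimension $N-j\ge N-J$. Since $\|s^{(r)}\|\le1$, Markov's inequality for $(u_h^Ts^{(r)})^2$ gives
\[
\mathbb P\big(h>j\text{ and }|u_h^Ts^{(r)}|>\gamma/2\big)\le\frac4{\gamma^2(N-J)}=\frac1{2J^2}.
\]
There are at most $J^2$ pairs $(r,h)$. So, with probability at least $1/2$, we have $|u_h^Ts^{(r)}|\le\gamma/2$ in every call and for every $h>j$.

Consider this event. A dropped constraint has an index $h>j$ of the same parity as $j$. Thus $h-1>j$, and $|\ell_h(s^{(r)})|\le\gamma$. Hence $s^{(r)}\in K_i$ and $f_i(X_i)=\widetilde f(X_i)$. Since $\widetilde f\le f_i$, also $g\in\partial f_i(X_i)$. So every simulated answer is valid for the true functions. As $j<J$ in all calls, the last $m$ calls provide the required points $s_i$.

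By Fubini's theorem, for some fixed $u$ the event has probability at least $1/2$ over the seed. For this $u$, let the oracle return the simulated answer whenever it is valid, and any valid answer otherwise.
\end{proof}

\subsection{Hard instances from primal flat directions}
\begin{theorem}\label{lowerU}
{\rm(i)} If \eqref{C} fails, then $\Err(k)=\Omega(1/k)$.

\noindent{\rm(ii)} If $\widehat U\ne U$, then $\Err(k)=\Omega(1/k^2)$.
\end{theorem}
\begin{proof}
In case (i), \eqref{equiv} provides unit vectors $d\in U$ and $w\in R^\perp$ with $c>0$. In case (ii), there are a unit vector $d\in U$ and an index $i$ with $d_{\{i\}}\notin U$. This means $A_id_i\ne0$, and $w=A_id_i/\|A_id_i\|$ gives $c>0$. In both cases take
\[
F_i(X_i,s)=\frac\sigma2\|X_i-d_is^T\|^2+\mu_i\|X_i-d_is^T\|,\qquad
\mu_i=\begin{cases}0,&i\in\cL,\\1,&i\notin\cL.\end{cases}
\]
These functions satisfy \eqref{coercive}. For $i\in\cS$ we have $d_i=0$, so $f_i$ is $\sigma$-strongly convex. For $i\in\cL$, the function $f_i$ is $\sigma/2$ times the squared distance to a compact convex set, so it is $\sigma$-smooth and hence $L$-smooth. Moreover, $f\ge0$ and $f$ vanishes at the feasible point $X^*=d(s^*)^T$. Thus $f^*=0$, the pair $(X^*,0)$ is a saddle point, and the instance belongs to $\mathcal F$.

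Work on the event of Lemma~\ref{hidden}, and put $Y_i=Z_i-d_is_i^T$. Then
\[
f(Z)=\sum_i\Big(\frac\sigma2\|Y_i\|^2+\mu_i\|Y_i\|\Big),\qquad Z_i^Te_i-c_is_i=Y_i^Te_i .
\]
Inequality \eqref{star} with $\nu=1$ gives
\[
\frac c{2J}\le\|AZ\|+\sum_i\|e_i\|\,\|Y_i\| .
\]
In case (i), $e_i=0$ for $i\in\cL$. So the last sum is at most $f(Z)$, and $\err(Z)\ge c/(2J)$. In case (ii), the sum is at most $\sqrt{2f(Z)/\sigma}$, and so
\[
\err(Z)\ge\min\Big\{\frac c{4J},\frac{\sigma c^2}{32J^2}\Big\}.
\]
The event has probability at least $1/2$, and $c$ does not depend on $k$. Both claims follow.
\end{proof}

\subsection{Hard instances from dual flat directions}
\begin{theorem}\label{lowerV}
If $\widehat V\ne V$, then $\Err(k)=\Omega(1/k^2)$.
\end{theorem}
\begin{proof}
There are a unit vector $w\in R^\perp$ and an index $i$ such that $e=A^Tw$ satisfies $e_{\{i\}}\notin V$. The vector $e_{\{i\}}$ vanishes on $\cL$, so it does not lie in $\range(A^T)=(\ker A)^\perp$. Hence some unit vector $d\in\ker A$ has $c_i\ne0$. Put
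\[
\rho=\frac1{2\|A^\dagger\|}\le\frac12,\qquad\nu=\frac c{2J}\min\Big\{1,\frac\rho\sigma\Big\},\qquad
F_i(X_i,s)=\frac\sigma2\|X_i\|^2+\rho\|X_i^Te_i-\nu c_is\| .
\]
Then \eqref{coercive} holds, and $f_i(X_i)=\frac\sigma2\|X_i\|^2+\rho\dist(X_i^Te_i,\nu c_iK_i)$ is $\sigma$-strongly convex for every $i$. For $i\in\cL$ we have $e_i=0$ and $c_i=0$, so $f_i=\frac\sigma2\|\cdot\|^2$ is $L$-smooth.

The feasible point $\nu d(s^*)^T$ has value $\sigma\nu^2/2$. Thus $f^*\le\sigma\nu^2/2$, and the solution satisfies $\|X^*\|\le\nu\le1$. Since $f$ is finite, some $Y\in\partial f(X^*)$ has all its columns in $\range(A^T)$. The distance term of $f_i$ is $\rho\|e_i\|$-Lipschitz, so $\|Y\|\le\sigma\nu+\rho\le2\rho$. The multiplier $\lambda^*=(A^\dagger)^TY$ therefore has norm at most $1$, and the instance belongs to $\mathcal F$.

On the event of Lemma~\ref{hidden}, \eqref{star} gives $f(Z)+\rho\|AZ\|\ge\rho\nu c/(2J)$. Since $\sigma\nu\le\rho c/(2J)$, we conclude that
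\[
\err(Z)\ge\frac{\rho\nu c}{2J}-\frac{\sigma\nu^2}2\ge\frac{\rho\nu c}{4J}=\frac{\rho c^2}{8J^2}\min\Big\{1,\frac\rho\sigma\Big\}
\]
with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The lower bound in type III is Theorem~\ref{lowerU}(i). In type II we have $\widehat U\ne U$ or $\widehat V\ne V$, so Theorem~\ref{lowerU}(ii) or Theorem~\ref{lowerV} applies.

For the upper bounds, apply Theorem~\ref{upper} to \eqref{PN}, using \eqref{A1}, \eqref{A2} and \eqref{A3} in types I, II and III. Each of the subspaces $U,V,R,P,Q$ is replaced by the space of matrices whose columns lie in it. Summing over columns shows that \eqref{K1}--\eqref{K3} hold with the same $\kappa$ for every $N$. Starting from zero gives $\cE\le\beta+1/\beta$ on $\mathcal F$. Finally, $k\ge m$ calls allow $\lfloor k/m\rfloor\ge k/(2m)$ iterations.
\end{proof}

\begin{rem}\rm
As usual in oracle complexity, the dimension of the hard instances grows with $k$. The theorem identifies the optimal order in $k$ in types II and III. We do not claim that the constants are optimal, or that the linear rate in type I is. The upper bound in type III recovers the order already obtained in \cite{ZXL}.
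\end{rem}

\section{Applications}\label{S5}
We now make \eqref{C} explicit for several classes of problems. The proofs are in the Appendix.

\subsection{Mixtures of smooth and strongly convex blocks}
Call a block \emph{general} if it belongs to neither $\cS$ nor $\cL$.

\begin{theorem}\label{mix}
Suppose that the subspaces $\range(\Pi_{R^\perp}A_i)$ of the general blocks form a direct sum. Then \eqref{C} holds, so the method of Section~\ref{S3} in the setting \eqref{A2} satisfies
\[
|f(z^k)-f^*|+\|Az^k-b\|=O(1/k^2).
\]
This applies to every matrix $A$ if at most one block is general. If $\cS\cap\cL=\emptyset$, the direct sum condition is also necessary for \eqref{C}.
\end{theorem}

\begin{rem}\rm
The one-block and two-block $O(1/k^2)$ results of \cite{ZXL} have at most one general block. Their multi-block result has $R=\R^l$, so all the subspaces in Theorem~\ref{mix} are zero. An example outside these cases is
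\[
\min\{f_1(x_1)+f_2(x_2)+f_3(x_3):~M_2x_1=x_2,~M_3x_1=x_3\},
\]
with $f_1$ convex, $f_2$ smooth, $f_3$ strongly convex, and arbitrary matrices $M_2,M_3$.
\end{rem}

\subsection{Methods using only Euclidean proximal operators}
On a general block, the subproblem \eqref{PS} may be a proximal step in a non-scalar metric. The next result says exactly when this can be avoided. Call a block method \emph{Euclidean} if each $q$ it uses is a positive multiple of some $\|\cdot-Y\|^2$ or the indicator function of a point. For a subspace $W$, let
\[
I(W)=\{i:~x_i\ne0\text{ for some }x\in W\},\qquad\overline W=\{x\in\R^n:~x=x_{I(W)}\}.
\]

\begin{theorem}\label{euclid}
Theorem~\ref{main} holds for Euclidean block methods if $\widehat U,\widehat V$ are replaced by $\overline U,\overline V$ in Definition~\ref{types}. In particular, a Euclidean method attains the dimension-free rate $O(1/k^2)$ if and only if $I(U)\cap I(V)=\emptyset$. This is the case for every $A$ when no block is general.
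\end{theorem}

\begin{rem}\rm
The case $U=V=\{0\}$, which has a linear rate, corresponds to the rank and range assumptions of Ozaslan, Patrinos and Jovanovi\'c \cite[Assumptions 4 and 5]{OPJ}. They proved global exponential stability of a primal-dual flow under these assumptions, and showed that the range assumption is necessary for that flow.
\end{rem}

\subsection{Multicommodity network flows}
Let $A$ be a positive multiple of the node--edge incidence matrix of a directed graph without loops, with one block per edge. Then \eqref{PN} is a flow problem with $N$ commodities, and $f_i$ is the joint cost on edge $i$. Paths and cycles below ignore orientation.

\begin{theorem}\label{flow}
Condition \eqref{C} holds if and only if every edge that lies on a cycle disjoint from $\cS$ has its two ends joined by a path of edges in $\cL$.
\end{theorem}

\appendix
\section{Proofs in Section \ref{S5}}
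\begin{proof}[Proof of Theorem~\ref{mix}]
Let $d\in U$. The vector $\Pi_{R^\perp}A_id_i$ is zero for $i\in\cS$ because $d_i=0$. It is zero for $i\in\cL$ because $\range(A_i)\subseteq R$. Since $Ad=0$, these vectors sum to zero over the general blocks. By the direct sum condition each of them vanishes, which is \eqref{C}. The rate follows from Theorem~\ref{upper}.

Now let $\cS\cap\cL=\emptyset$, and suppose that the sum is not direct. Then some $d$ supported on the general blocks has $Ad\in R$ and $A_id_i\notin R$ for some $i$. The vector $d'=d-A_\cL^\dagger Ad$ lies in $\ker A$, vanishes on $\cS$, and has $d_i'=d_i$. So \eqref{C} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{euclid}]
We have $I(U)\cap\cS=\emptyset$ and $I(V)\cap\cL=\emptyset$. Hence $I(U)\cap I(V)$ consists of general blocks, and $(\overline U,\overline V)$ is admissible whenever $\overline U\perp\overline V$. For this pair, and also in \eqref{A3}, every block of $D_k$ is a multiple of the identity. So the method is Euclidean, and the upper bounds follow as in Theorem~\ref{main}.

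For the lower bounds we refine the configuration. Given a unit vector $p\in\R^{n_i}$, split block $i$, in orthonormal coordinates, into the two blocks $\operatorname{span}(p)$ and $p^\perp$. The second is omitted if $n_i=1$. Both inherit the membership of $i$ in $\cS$ and $\cL$, so $U$ and $V$ do not change. Every instance of the refined configuration is an instance of the original one. A Euclidean call to block $i$ separates into at most two calls to the refined blocks. Thus the lower bounds of Theorem~\ref{main} for the refined configuration apply, with $2k$ in place of $k$.

Suppose that $i\in I(U)\cap I(V)$. Take $d\in U$ and $e\in V$ with $d_i\ne0$ and $e_i\ne0$. A real vector space is not the union of two proper subspaces, so some $p$ has $(p^Td_i)(p^Te_i)\ne0$. The refined configuration is then of type III, which gives $\Omega(1/k)$.

Suppose next that $W\ne\overline W$, where $W$ is $U$ or $V$. Identify $\R^{n_i}$ with the vectors supported on block $i$. For some $i\in I(W)$, the subspace $W\cap\R^{n_i}$ is proper in $\R^{n_i}$. Take $y\in W$ with $y_i\ne0$, and choose $p\notin W$ with $p^Ty_i\ne0$. The component $(p^Ty_i)p$ of $y$ does not lie in $W$. So $W$ is not a product subspace for the refined partition. The refined configuration is of type II or III, which gives $\Omega(1/k^2)$.
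\end{proof}

\begin{proof}[Proof of Theorem~\ref{flow}]
A column of an incidence matrix lies in the span of a set of columns if and only if the ends of its edge are joined by a path in that set. Hence $A_i\in R$ if and only if the ends of $i$ are joined by a path in $\cL$. Some $d\in U$ has $d_i\ne0$ if and only if $i\notin\cS$ and $A_i$ lies in the span of the other columns outside $\cS$. This means that $i$ lies on a cycle disjoint from $\cS$. Substituting both descriptions into \eqref{C} proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} Y. Arjevani and O. Shamir, \emph{Communication complexity of distributed convex learning and optimization}, Advances in Neural Information Processing Systems 28, 2015.
\bibitem{CP} A. Chambolle and T. Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011), pp. 120--145.
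\bibitem{CSR} L. Condat, A. Sadiev, and P. Richt\'arik, \emph{A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization}, arXiv:2604.09245, 2026.
\bibitem{GM} D. Gabay and B. Mercier, \emph{A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Comput. Math. Appl., 2 (1976), pp. 17--40.
\bibitem{HTY} B. He, M. Tao, and X. Yuan, \emph{Alternating direction method with Gaussian back substitution for separable convex programming}, SIAM J. Optim., 22 (2012), pp. 313--340.
\bibitem{HY} B. He and X. Yuan, \emph{On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method}, SIAM J. Numer. Anal., 50 (2012), pp. 700--709.
\bibitem{HHF} X. He, N.-J. Huang, and Y.-P. Fang, \emph{Accelerated linearized alternating direction method of multipliers with Nesterov extrapolation}, arXiv:2310.16404, 2023.
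\bibitem{HHXF} X. He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang, \emph{Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization}, arXiv:2605.19467, 2026.
\bibitem{Hes} M. R. Hestenes, \emph{Multiplier and gradient methods}, J. Optim. Theory Appl., 4 (1969), pp. 303--320.
\bibitem{LZS} G.-H. Li, H.-Y. Zhao, and X. Sun, \emph{Convergence analysis of accelerated algorithms via a mixed-order dynamical system for separable nonsmooth convex optimization}, arXiv:2603.23046, 2026.
\bibitem{LL} H. Li and Z. Lin, \emph{Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis}, arXiv:1608.06366, 2016.
\bibitem{LMZ} T. Lin, S. Ma, and S. Zhang, \emph{On the global linear convergence of the ADMM with multi-block variables}, arXiv:1408.4266, 2014.
\bibitem{Luo} H. Luo, \emph{Accelerated primal-dual methods for linearly constrained convex optimization problems}, arXiv:2109.12604, 2021.
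\bibitem{Nes} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl., 27 (1983), pp. 372--376.
\bibitem{OX} Y. Ouyang and Y. Xu, \emph{Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Math. Program., 185 (2021), pp. 1--35.
\bibitem{OPJ} I. K. Ozaslan, P. Patrinos, and M. R. Jovanovi\'c, \emph{Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems}, arXiv:2408.15969, 2024.
\bibitem{ST} S. Sabach and M. Teboulle, \emph{Faster Lagrangian-based methods in convex optimization}, SIAM J. Optim., 32 (2022), pp. 204--227.
\bibitem{SCR} A. Sadiev, L. Condat, and P. Richt\'arik, \emph{A unified primal-dual recipe for accelerating three-operator splitting methods}, arXiv:2605.26985, 2026.
\bibitem{TZ} Q. Tran-Dinh and Y. Zhu, \emph{Augmented Lagrangian-based decomposition methods with non-ergodic optimal rates}, arXiv:1806.05280, 2018.
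\bibitem{Val} T. Valkonen, \emph{Block-proximal methods with spatially adapted acceleration}, arXiv:1609.07373, 2016.
\bibitem{VP} T. Valkonen and T. Pock, \emph{Acceleration of the PDHGM on strongly convex subspaces}, arXiv:1511.06566, 2015.
\bibitem{WS} B. Woodworth and N. Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, arXiv:1605.08003, 2016.
\bibitem{Xu} Y. Xu, \emph{Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming}, SIAM J. Optim., 27 (2017), pp. 1459--1484.
\bibitem{XZ} Y. Xu and S. Zhang, \emph{Accelerated primal-dual proximal block coordinate updating methods for constrained convex optimization}, arXiv:1702.05423, 2017.
\bibitem{ZXL} T. Zhang, Y. Xia, and S. Li, \emph{Lagrangian-based methods in convex optimization: prediction-correction frameworks with non-ergodic convergence rates}, arXiv preprint, April 2023.
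\end{thebibliography}

\end{document}
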